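# Costs Are Harder than Rewards in Max-Min Multi-Objective Reinforcement Learning: From a Sequential Barrier to a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min multi-objective reinforcement learning is usually solved by alternating Bellman sweeps with weight updates. We show that the number of sweeps needed for a multiplicative guarantee depends on the sign of the objectives. For a fixed discount factor and polynomially bounded scales, polylog$(K)$ sweeps suffice for $K$ nonnegative rewards. For $K$ costs, such as waiting times, every symmetric method needs $\Omega(K^{1/3})$ sweeps for any constant factor, and no algorithm of polylogarithmic depth exists unless EXP = PSPACE. We also locate the obstacle. If runs of total probability $\delta$ may be abandoned, then $\tilde O(\mathrm{poly}(\frac1{1-\gamma})/\delta)$ sweeps suffice for costs, and this dependence on $\delta$ is optimal among symmetric methods up to logarithms.

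## 1 Introduction and Motivation

Multi-objective reinforcement learning (MORL) studies agents that serve several goals at once. A finite multi-objective Markov decision process (MOMDP) is a tuple $\langle S,A,P,\mu_0,r,\gamma\rangle$ with $r:S\times A\to\mathbb R^K$. The returns of a policy are $J_k(\pi)=\mathbb E_\pi\sum_t\gamma^t r^{(k)}(s_t,a_t)$. We write $H=1/(1-\gamma)$.

Park et al. (2024) obtain fairness by maximizing the worst return. They reduce this task to a convex problem over weights, which they solve by alternating soft Bellman updates with weight updates. Their applications are of two kinds. Collected items and animal populations are nonnegative rewards. Waiting times and job delays are nonnegative costs, which enter with a minus sign. With $r\ge0$, the two problems are

$$\textbf{R}:\ \ \theta^*=\max_\pi\min_k J_k(\pi),\qquad\qquad \textbf{C}:\ \ \theta^*=\min_\pi\max_k J_k(\pi).$$

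Replacing $r$ by $r_{\max}-r$ turns one into the other, but does not preserve relative error. This matters because, with many objectives, $\theta^*$ can be far smaller than $r_{\max}$. An additive error proportional to $r_{\max}$ then says nothing. We call $\omega=r_{\max}/\theta^*$ the *width*.

Can the alternation reach a multiplicative guarantee in a number of sweeps polylogarithmic in $K$ and $\omega$? With one state, **R** and **C** are positive linear programs, and the answer is yes for both (Luby & Nisan, 1993; Young, 2001). We show that the two problems separate once decisions are sequential.

Our contributions are as follows.

1) We prove an unconditional lower bound of $\Omega(K^{1/3})$ rounds for **C**, at every fixed discount factor and for any constant approximation factor. It holds for all symmetric methods, whatever their regularizer or step sizes (Theorem 3.2).

2) We prove that approximating **C**, even within an almost polynomial factor and at sublogarithmic horizon, is P-hard under polylogarithmic-space reductions (Theorem 3.3).

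3) We introduce a regularized Bellman recursion with multiplicatively stable returns. It solves **R** to relative error $\varepsilon$ in $\tilde O(\mathrm{poly}(H)/\varepsilon)$ sweeps. It does the same for **C** if runs of probability $\varepsilon$ may be abandoned, matching our lower bound in $\varepsilon$ (Corollary 5.2).

The model is known throughout, so the lower bounds are not caused by sampling. Upper bounds count exact arithmetic operations, including roots and exponentials.

## 2 Bellman Sweeps as a Model of Computation

A *sweep* is one Bellman backup at all states, or one forward propagation of the visitation frequencies $d(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. It includes scalarizing $r$ or accumulating the $K$ returns. A sweep takes linear time in the size of the model and logarithmic parallel depth.

A *stopping policy* may abandon the run instead of acting, after which nothing is counted. If this happens at time $\tau\le\infty$, its *abandoned mass* is

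$$\mathbb E[\gamma^\tau]=1-(1-\gamma)\sum_{s,a}d(s,a).$$

This is the probability of abandoning before the geometric horizon that discounting represents. An *$(\alpha,\delta)$-solution* of **C** is a stationary stopping policy with abandoned mass at most $\delta$ and $\max_kJ_k\le\alpha\theta^*$. Here $\theta^*$ remains the optimum over ordinary policies. The case $\delta=0$ is the usual $\alpha$-approximation.

To describe iterative methods, form a graph whose nodes are the states, the state-action pairs and the objectives. Each pair $(s,a)$ has three kinds of edges:

- an edge to $s$;
- an edge labelled $P(s'|s,a)$ to each possible successor $s'$;
- an edge labelled $r^{(k)}(s,a)$ to each objective $k$ for which this number is nonzero.

A *symmetric method* keeps an unbounded memory at each node. Initially it holds the kind of the node and, for a state, $\mu_0(s)$. In each *round*, one arbitrary deterministic rule updates every node. The rule sees the node's memory, the multiset of its labelled edges with the memories at their other ends, and the multiset of all memories. The output probability $\pi(a|s)$ is read at node $(s,a)$.

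A sweep takes $O(1)$ rounds. Soft value iteration with projected exact-gradient updates of the weights is symmetric. So are natural policy gradient with multiplicative weights, and the momentum and extragradient variants of these methods. Methods that use node names or random perturbations are addressed by Theorem 3.3.

## 3 The Sequential Barrier for Costs

### 3.1 The Bisection MOMDP

Both lower bounds use the same dynamics. Fix $T=2^h$ with $h\ge1$, a finite set $Z$ of *seeds*, a set $Y\supseteq\{0,1\}$ of $q$ *labels*, and a final label $y\in Y$.

A state is $(z,[t_0,t_1],u,v)$, where $z\in Z$, the interval is a dyadic subinterval of $[0,T]$ with integer endpoints, and $u,v\in Y$ label its endpoints. We require $u=0$ if $t_0=0$, and $v=y$ if $t_1=T$. There is also an absorbing state. The run starts at $(z,[0,T],0,y)$ with $z$ uniform.

An action $x\in Y$ labels the midpoint $t_*$ of the interval. A fair coin then selects the next state,

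$$(z,[t_0,t_*],u,x)\qquad\text{or}\qquad(z,[t_*,t_1],x,v).$$

After $h$ steps the run is at a *leaf* $(z,[t,t+1],u,v)$, from which all actions lead to the absorbing state. Each objective costs 1 at the leaves that it *charges*, and 0 elsewhere. Thus $J_k$ is $\gamma^h$ times the probability of being charged by $k$.

Let $p_0,\dots,p_T:Z\to Y$ be functions with $p_0\equiv0$. Call a label at position $t$ *true* if it equals $p_t(z)$. Call a leaf *lying* if its left label is true and its right label is not.

**Lemma 3.1.**

(a) If $p_T\equiv y$, the policy that always plays the true label reaches $(z,[t,t+1],p_t(z),p_{t+1}(z))$ with $(z,t)$ uniform.

(b) If $p_T(z)\ne y$ for all $z$, every policy reaches a lying leaf with probability at least $1/T$.

*Proof.* Part (a) is immediate. In (b), the initial interval has a true left label and a false right label. Whatever the midpoint label, one half of such an interval has the same property. The coin selects that half all $h$ times with probability $2^{-h}$. ∎

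A lie is therefore exposed only on a rare event. We now choose objectives that concentrate the lying leaves and spread the honest ones.

### 3.2 An Unconditional Lower Bound

**Theorem 3.2.** Let $\gamma\in(0,1)$, let $\alpha,h\ge1$ be integers, and put $T=2^h$. There are two instances of **C** with $K\le16\alpha^2T^3$ objectives, costs in $\{0,1\}$, size $\mathrm{poly}(\alpha T)$ and width at most $K\gamma^{-h}$, with the following property. A symmetric method that returns an $(\alpha,\delta)$-solution on both, for some $\delta\le\gamma^h/(2T)$, uses at least $T-2h-2$ rounds.

*Proof.* Take $q=4\alpha T$, $Z=Y=\{0,\dots,q-1\}$ and $p_t\equiv0$. The two instances have $y=0$ and $y=1$.

The objectives are the triples $(t,x,j)$ with $0\le t<T$ and $x,j\in Y$, except those with $t=T-1$ and $x=y$. Objective $(t,x,j)$ charges the leaf $(z,[t,t+1],u,v)$ if and only if

$$x\ne v\qquad\text{and}\qquad j=\begin{cases}u&\text{if }x=0,\\ z&\text{if }x\ne0.\end{cases}$$

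Every leaf is charged, so $\theta^*\ge\gamma^h/K$. This gives the width bound.

Let $y=0$. The policy of Lemma 3.1(a) is charged only by objectives with $x\neq0$, each with probability $1/(Tq)$. An $(\alpha,\delta)$-solution therefore has

$$\max_kJ_k\le\frac{\alpha\gamma^h}{Tq}=\frac{\gamma^h}{4T^2}.$$

Let $y=1$. An $(\alpha,\delta)$-solution abandons by time $h$ with probability at most $\delta\gamma^{-h}\le1/(2T)$. Applying Lemma 3.1(b) to any completion of it, we see that it acts at a lying leaf with probability at least $1/(2T)$. Every lying leaf is charged by one of the $T$ objectives $(t,0,0)$, so

$$\max_kJ_k\ge\frac{\gamma^h}{2T^2}.$$

After the method stops, $2h+2$ more rounds compute each $J_k$ at its objective node. The multiset of memories then differs between the two instances. Appendix A shows that this is impossible within $T-1$ rounds. ∎

For fixed $\gamma$ and $\alpha$, the width is polynomial in $K$ and the bound is $\Omega(K^{1/3})$. For $\gamma=1-1/h$ with $h\ge2$, we may take $\delta=1/(8T)$. The bound is then $\Omega(1/\delta)$, while $H=O(\log(1/\delta))$.

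### 3.3 Hardness for General Parallel Algorithms

The next theorem removes the symmetry assumption by making the true labels the steps of an arbitrary computation. Let $n$ be the number of entries in the tables $P$ and $r$.

**Theorem 3.3.** Fix a rational $\gamma\in(0,1)$ and $\beta\in(0,1)$. Consider instances of **C** with costs in $\{0,1\}$, transition probabilities in $\{0,\frac12,1\}$ and width at most $n$, which are absorbed within $(\log n)^\beta$ steps. Approximating $\theta^*$ within a factor $2^{(\log n)^{1-\beta}}$ is P-hard under polylogarithmic-space reductions. Hence no uniform deterministic algorithm of polylogarithmic depth finds such a value or policy, unless EXP = PSPACE.

*Proof.* We reduce from circuit evaluation, which is P-complete (Ladner, 1975). Index the gates by $\{0,1\}^m$, with $m$ large. We may assume that each gate is either the constant 1 or the NAND of two gates.

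Let $W_{ab}$ be the number of wires from gate $b$ into gate $a$. Over a prime field $\mathbb F_q$ with $q>3$, put $\varphi(s)=1-s(s-1)/2$. Starting from the zero vector, $2^m$ iterations of $X\leftarrow\varphi(WX)$ give all gate values.

*True labels.* Take $Y=\mathbb F_q$, $Z=\mathbb F_q^m\times\mathbb F_q^m$ and $y=1$. We define polynomials $p_t(z',z'')$ in phases, beginning with $p_0=0$. At the start of a phase, the current polynomial depends on one block, say $z'$. It has degree at most 2 in each variable and agrees with $X$ on $\{0,1\}^m$. The phase has $m+2$ steps.

1. Multiply by $\widetilde W(z'',z')$, the multilinear extension of $W$.
2. For $i=1,\dots,m$, replace $p$ by $p|_{z'_i=0}+p|_{z'_i=1}$. This leaves the multilinear extension of $WX$ in $z''$.
3. Apply $\varphi$.

The blocks then exchange roles. After $2^m$ phases, perform steps 1 and 2 with the matrix whose rows all indicate the output gate. Pad with identity steps to a length $T=2^h$, where $h=O(m)$. Then $p_T$ is the constant output bit.

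Every $p_t$ has degree at most 3 in each variable. Moreover, each step $t$ has a coordinate direction and an explicit rule $F_t$ such that

$$p_{t+1}(z)=F_t(z,\,p_t|_\ell),$$

where $\ell$ is the line through $z$ in that direction. The rule $F_t(z,f)$ is defined for every polynomial $f$ on $\ell$ and does not require knowing $p_t$.

*Objectives.* There is an objective $(t,\ell,f)$ for each step $t$, each line $\ell$ in its direction, and each polynomial $f$ of degree at most 3 on $\ell$. It charges the leaf $(z,[t,t+1],u,v)$ if and only if

$$z\in\ell,\qquad f(z)=u,\qquad F_t(z,f)\ne v.$$

One more objective charges the leaves with $z=0$ and $t=0$. It ensures $\theta^*\ge\gamma^h/(Tq^{2m})$.

*The gap.* Suppose the output is 1, and use the policy of Lemma 3.1(a). Objective $(t,\ell,f)$ charges it only when $f\neq p_t|_\ell$ and yet $f(z)=p_t(z)$. This holds for at most three seeds. Hence

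$$\theta^*\le 3\gamma^h/(Tq^{2m}).$$

Suppose the output is 0. Every lying leaf is charged by one of the $Tq^{2m-1}$ objectives $(t,\ell,p_t|_\ell)$. Lemma 3.1(b) gives

$$\theta^*\ge\gamma^h/(T^2q^{2m-1}).$$

The ratio of these bounds is $q/(3T)$.

*Parameters.* Choose an integer $\kappa\ge2$ with $1/(\kappa+1)<\beta$, and a prime $q\in[2^{m^\kappa},2^{m^\kappa+1}]$. Then $\log n=\Theta(m^{\kappa+1})$. For large $m$, the gap exceeds $2^{(\log n)^{1-\beta}}$, we have $h+1\le(\log n)^\beta$, and the width is at most $Tq^{2m+1}\le n$. The instance can be written down in space $O(m^{\kappa+1})$, which is polylogarithmic in the size of the circuit.

A policy can be evaluated in $h+1$ sweeps, and uniform polylogarithmic depth can be simulated in polylogarithmic space (Borodin, 1977). An algorithm as in the statement would thus place P in polylogarithmic space. Padding then gives EXP = PSPACE. ∎

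By the same reduction, a randomized algorithm of polynomial size and polylogarithmic depth would give every problem in P randomized circuits of quasi-polynomial size and polylogarithmic depth.

## 4 Regularization for Stable Returns

We now show that rare runs are the only obstacle. For this we need a planner whose returns change by a bounded factor when the weights change slightly.

### 4.1 An Example of Instability

Let $\gamma=0$ and let $\mu_0$ be uniform on $K$ states. In state $k$, one action pays $K$ to objective $k$, and the other pays nothing.

With weights $c$ and temperature $\vartheta$, soft value iteration gives $J_k=1/(1+e^{-Kc_k/\vartheta})$. At $c=0$, the sensitivity $\partial\ln J_k/\partial c_k$ is $K/(2\vartheta)$, and the bias of the value is $\vartheta\ln2$. Their product is of order $K$ for every $\vartheta$. We avoid this tradeoff by letting the temperature adapt to the value at stake in each state.

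### 4.2 Ladder Value Iteration

Let the entries of $r$ lie in $[0,2R]$ with $R\ge1$, and let $\varepsilon\in(0,\frac12)$. With a large absolute integer $C_0$, set

$$L=\lceil\log_2(2K|A|RH/\varepsilon)\rceil,\qquad N=\lceil HL\rceil,\qquad \nu=C_0N,$$

$$B=16(L+1)\nu,\qquad M=\frac{(8/7)^\nu}{N2^N},\qquad \psi(g)=\tfrac12\Big(\sum_ag_a^{-L}\Big)^{-1/L}.$$

Call $(c,w)\in\mathbb R^K\times\mathbb R^K_{>0}$ *admissible* if $16NR\sum_k(|c_k|+\nu w_k)<M$.

We use *rungs* $j=0,\dots,\nu$, where rung $j$ has weights $c+jw$. Starting from $v_N=0$ and $v_t(s,\nu+1)=(N-t)M$, compute for decreasing $t$ and $j$

$$\begin{aligned}
Q_t(s,a,j)&=\gamma^t\langle c+jw,r(s,a)\rangle+\textstyle\sum_{s'}P(s'|s,a)\,v_{t+1}(s',j),\\
g_a&=v_t(s,j+1)-Q_t(s,a,j),\\
v_t(s,j)&=v_t(s,j+1)-\psi(g).
\end{aligned}$$

The distance to the next rung plays the role of a local temperature. Put $\Phi(c,w)=\sum_s\mu_0(s)v_0(s,0)$.

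The *ladder policy* starts on rung 0. At position $(t,s,j)$ it takes action $a$ with probability

$$\pi_a=\partial\psi/\partial g_a=\tfrac12\,(2\psi(g)/g_a)^{L+1}.$$

With the remaining probability $\pi_\uparrow$ it climbs one rung, without advancing time. Actions and climbs are called *moves*. The policy stops at time $N$ or on rung $\nu+1$.

Let $J$ be its return vector. Let $E$ be the same vector with each term multiplied by the rung on which it is collected, so that $0\le E\le\nu J$.

The *size* of a step $(\Delta c,\Delta w)$ between admissible points is the vector $e=|\Delta c|+\nu|\Delta w|$. The step is *short* if $e\le w/B$ in every coordinate.

**Theorem 4.1.** On the admissible set, all $g_a$ are positive, and $\Phi$ is smooth and convex with $\nabla_c\Phi=J$ and $\nabla_w\Phi=E$. Moreover:

(i) If $J^*$ is the $N$-step return vector of any policy, then $\langle c,J^*\rangle\le\Phi\le\langle c,J\rangle+\langle w,E\rangle+1$.

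(ii) Along a short step, each $J_k$ varies by a factor of at most 2.

(iii) A short step changes $\Phi$ by at most $\langle\Delta c,J\rangle+\langle\Delta w,E\rangle+B\sum_kJ_ke_k^2/w_k$.

(iv) Let $\pi^0,\dots,\pi^D$ be the ladder policies at points joined by short steps of sizes $e^0,\dots,e^{D-1}$, and let $0\le b\le w$ at all these points. Let $\tilde J$ be the return of their entrywise minimum, where missing probability means abandoning. Then $\langle b,J^0-\tilde J\rangle$ and $\langle b,J^D-\tilde J\rangle$ are both at most $B\sum_i\langle e^i,J^i\rangle$.

*Proof.* Appendix B. ∎

## 5 The Proposed Algorithm

We treat rewards and costs together, with all targets scaled to 1. Put $\sigma_k=1$ for a reward and $\sigma_k=-1$ for a cost.

Algorithm 1 maintains multiplicative weights $\lambda$, which drive the ladder parameters $(c,w)$. It also maintains penalties $\rho$ on costs that become too large. Taking a minimum over the penalized policies abandons the runs responsible for those costs.

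Fix a small absolute constant $\chi$, then a large constant $C_1$, and then $C_0$. Set

$$\eta=\frac{\chi^3}{\nu B},\qquad\Lambda=C_1KH^2R^2\nu,\qquad D=\lceil6\nu B\ln\Lambda\rceil+1,\qquad U=\Big\lceil\frac{\ln\Lambda}{\eta\varepsilon}\Big\rceil .$$

**Algorithm 1** (vector operations are coordinatewise)

1. Multiply the reward coordinates of $r$ by $1/(1-\varepsilon)$. Set $\lambda=w=\mathbf 1$ and $c=\sigma\nu/\chi^2$. Set $\rho_k=1$ for costs and $\rho_k=0$ for rewards.
2. Repeat (a)–(d) $U$ times. Report failure as soon as a coordinate of $\lambda$ or $\rho$ exceeds $\Lambda$.
   - (a) Put $m=24\nu\eta\lambda^2/w$ and $c\leftarrow c+\sigma m$.
   - (b) For $i=0,\dots,D$, compute $\pi^i,J^i,E^i$ from the ladder at $(c-2\nu\rho,\ w+\rho)$. If $i<D$, multiply $\rho_k$ by $1+1/(3\nu B)$ for every cost with $J_k^i>12$.
   - (c) Evaluate the return $\tilde J$ of $\tilde\pi=\min_i\pi^i$. Put
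   $$\xi=\min(\tilde J,12)-1,\qquad\zeta=\min\Big(\frac{E^D}{12\nu},1\Big)+1-\frac{\lambda^2}{w^2}.$$
   - (d) Apply the increments
   $$\Delta\lambda=\lambda(e^{-\eta\sigma\xi}-1),\qquad\Delta c=\frac{\sigma\nu\,\Delta\lambda}{\chi^2},\qquad\Delta w=-\frac{\chi^2w\zeta}{\nu B}.$$
3. Let $d$ be the average visitation frequency of the $U$ policies $\tilde\pi$. Return the stopping policy
$$\pi(a|s)=\frac{d(s,a)}{\mu_0(s)+\gamma\sum_{s',a'}P(s|s',a')\,d(s',a')},$$
with $0/0=0$.

**Theorem 5.1.** Let the entries of $r$ lie in $[0,R]$. Algorithm 1 is symmetric and uses $O(H^6L^{10}/\varepsilon)$ sweeps. Unless it fails, its output has $J_k\ge1-2\varepsilon$ for all rewards and $J_k\le1+\varepsilon$ for all costs. It does not fail if some policy has $J_k\ge1$ for all rewards and $J_k\le1$ for all costs.

*Proof sketch.* A potential built from $\Phi$ does not increase from one iteration to the next. In particular, the return lost by abandoning runs is paid for by the decrease due to the penalties. Feasibility bounds the potential below by $\sum_k(\lambda_k+\rho_k)$, and bounded $\lambda$ forces the average returns to meet the targets. Appendix C gives the full proof.

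**Corollary 5.2.** Let $R\ge1$ be a known upper bound on the width. In $O(H^6L^{11}/\varepsilon)$ sweeps, a symmetric method computes:

(a) for **R**, an ordinary stationary policy with $\min_kJ_k\ge(1-\varepsilon)\theta^*$;

(b) for **C**, a $(1+\varepsilon,\varepsilon)$-solution;

(c) for **C**, a $(1+\varepsilon,0)$-solution, provided every state has a cost-free action leading to a cost-free absorbing state.

*Proof.* Run Algorithm 1 on $r/\theta$ with accuracy $\varepsilon/4$. Bisect over a geometric grid of ratio $1+\varepsilon/4$ covering $[r_{\max}/R,\ Hr_{\max}]$. This takes $O(L)$ runs, and a run at an attainable $\theta$ never fails.

For (a), distribute the missing probability over the actions, which can only increase the returns. For (b), add the constant reward $1-\gamma$, whose return is one minus the abandoned mass. For (c), give the missing probability to the cost-free exit. ∎

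This explains the separation. An abandoned run can be completed arbitrarily without lowering a reward. Completing it without overloading a cost is the hard task of Section 3. By Theorem 3.2, no symmetric method achieves (b) in $\mathrm{poly}(H,L)/\varepsilon^{a}$ sweeps with $a<1$, even if $1+\varepsilon$ is relaxed to any constant.

## 6 Related Works

Park et al. (2024) introduced the weight formulation studied here. Byeon et al. (2025) proved last-iterate convergence for a version with both players regularized. General resource-sharing methods solve **C** and **R** with $\tilde O(K/\varepsilon^2)$ scalar planning calls (Grigoriadis & Khachiyan, 1996; Grigoriadis et al., 2001). The lower bounds of Klein & Young (2015) concern methods that mix the answers of a linear optimization oracle. They apply to both signs and do not cover regularized planning.

For explicit positive linear programs, polylogarithmic iteration counts go back to Luby & Nisan (1993) and Young (2001). Diakonikolas & Kornowski (2026) recently obtained a $1/\varepsilon$ rate for packing and covering programs. Theorem 5.1 has this rate over the flow constraints of an MDP, with abandonment. Section 3 shows that, for costs, the extension without abandonment is impossible for symmetric methods and conditionally impossible in general.

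Earlier P-completeness results concern MDPs with long horizons (Papadimitriou & Tsitsiklis, 1987) or exact solutions of positive programs (Trevisan & Xhafa, 1998). Our instances have a short horizon and a large multiplicative gap.

Several ingredients are borrowed. The combination of bisection and low-degree encodings follows refereed games (Feige & Kilian, 1997). There the opponent interacts with the referee, whereas here it only names one objective. The one-variable steps come from the sum-check technique (Lund et al., 1992). Appendix A is a color-refinement argument, as used for linear programs by Grohe et al. (2014). The algorithm draws on weight-dependent regularization (Sherman, 2017), linear coupling (Allen-Zhu & Orecchia, 2019) and width reduction (Christiano et al., 2011).

## 7 Conclusion

Max-min MORL admits multiplicative guarantees in polylogarithmically many sweeps for rewards, but is sequential for costs. For symmetric methods, the price of leaving only a $\delta$ fraction of runs unhandled is $1/\delta$, up to logarithms and powers of $H$.

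We have not optimized those powers. We also leave open the exact exponent of $K$ at $\delta=0$, and whether the quasi-polynomial-size reduction of Theorem 3.3 can be made polynomial.

## References

- Allen-Zhu, Z. and Orecchia, L. Nearly linear-time packing and covering LP solvers. *Math. Program.*, 2019.
- Borodin, A. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.
- Byeon, W., Park, G., Chae, J., Leshem, A., and Sung, Y. Multi-objective reinforcement learning with max-min criterion: A game-theoretic approach. *NeurIPS*, 2025.
- Christiano, P., Kelner, J., Mądry, A., Spielman, D., and Teng, S.-H. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.
- Diakonikolas, J. and Kornowski, G. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
- Feige, U. and Kilian, J. Making games short. *STOC*, 1997.
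- Grigoriadis, M. and Khachiyan, L. Coordination complexity of parallel price-directive decomposition. *Math. Oper. Res.*, 1996.
- Grigoriadis, M., Khachiyan, L., Porkolab, L., and Villavicencio, J. Approximate max-min resource sharing for structured concave optimization. *SIAM J. Optim.*, 2001.
- Grohe, M., Kersting, K., Mladenov, M., and Selman, E. Dimension reduction via colour refinement. *ESA*, 2014.
- Klein, P. and Young, N. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
- Ladner, R. The circuit value problem is log space complete for P. *SIGACT News*, 1975.
- Luby, M. and Nisan, N. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.
- Lund, C., Fortnow, L., Karloff, H., and Nisan, N. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- Papadimitriou, C. and Tsitsiklis, J. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.
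- Park, G., Byeon, W., Kim, S., Havakuk, E., Leshem, A., and Sung, Y. The max-min formulation of multi-objective reinforcement learning: From theory to a model-free algorithm. *ICML*, 2024.
- Sherman, J. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
- Trevisan, L. and Xhafa, F. The parallel complexity of positive linear programming. *Parallel Process. Lett.*, 1998.
- Young, N. Sequential and parallel algorithms for mixed packing and covering. *FOCS*, 2001.

## A Proof of Indistinguishability

Consider the two instances of Theorem 3.2. Give an objective $(t,x,j)$ type I if $x\ne0$, type II if $x=j=0$, and type III otherwise. For $0\le i\le T-1$, the *$i$-color* of a node records its kind and the following data.

- **State:** its interval and, for each endpoint at position at most $i$, whether its label is 0. The absorbing state has its own color.
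- **Pair:** the color of its state and, if its action labels a midpoint at position at most $i$, whether that action is 0.
- **Objective:** its index $t$ and, if $t+1\le i$, its type.

No color reveals $y$, and each color has the same number of nodes in both instances.

We claim that, for $i\le T-2$, the $(i+1)$-color of a node determines the multiset of its labelled edges with the $i$-colors at their other ends, in the same way in both instances.

*Edges between states and pairs.* A pair determines its state and its successors by copying labels. The pairs at a state are obtained by letting the action range over $Y$. The pairs preceding a non-absorbing state are obtained by letting the remaining endpoint label of the parent interval range over $Y$, unless it is fixed by the boundary. In each case, the number of zero and nonzero choices is determined. The absorbing state is preceded by all leaf pairs and by its own pairs, whose color counts agree in the two instances.

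*Objectives adjacent to a leaf pair with index $t$.* There are always $q-1$ of them. Their types are visible only if $t+1\le i$, and then the color of the leaf shows whether $u$ and $v$ are 0. If $v=0$, all have type I. Otherwise $q-2$ have type I, and the last has type II or III according to whether $u=0$.

*Leaf pairs adjacent to an objective with index $t$.* Suppose $t>i$. The $i$-colors of these pairs show no label. The objective charges $q(q-1)$ leaves if $t<T-1$, and $q$ leaves if $t=T-1$, whatever its type.

Suppose $t\le i$. The $(i+1)$-color of the objective then shows its type. Type I fixes $z$, allows every permitted $u$, and excludes one nonzero value of $v$. Types II and III allow every $z$ and every $v\ne0$, and fix $u$ to zero and to a nonzero value, respectively. Thus $t$ and the type determine all counts. This proves the claim.

The initial memory is a function of the 0-color, and the $(i+1)$-color determines the $i$-color. By induction, the memory after $i\le T-1$ rounds is the same function of the $i$-color in both instances. The multisets of memories therefore agree. ∎

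## B Proof of Theorem 4.1

**The function $\psi$.** The numbers $(2\psi/g_a)^L$ sum to 1, and $|A|^{1/L}\le2$. Consequently,

$$\tfrac14\min_ag_a\le\psi\le\tfrac12\min_ag_a,\qquad\tfrac14\le\sum_a\pi_a\le\tfrac12\le\pi_\uparrow,\qquad\sum_a\pi_ag_a=\psi .$$

Writing dots for directional derivatives, we have $\dot\psi=\sum_a\pi_a\dot g_a$ and

$$\frac{\dot\pi_a}{\pi_a}=(L+1)\Big(\frac{\dot\psi}{\psi}-\frac{\dot g_a}{g_a}\Big),\qquad-\psi''[\dot g,\dot g]=(L+1)\Big(\sum_a\frac{\pi_a\dot g_a^2}{g_a}-\frac{\dot\psi^2}{\psi}\Big).\tag{1}$$

The last expression is nonnegative by Cauchy–Schwarz, so $\psi$ is concave.

**Future returns.** Fix a position and a vector $b\ge0$. Let $V_b$ be the expected future sum of $\gamma^t\langle b,r\rangle$ under the ladder policy. Let $V_b(a)$ and $V_b(\uparrow)$ be this expectation given the first move, and put $V_b^+(a)=V_b(a)+V_b(\uparrow)$.

A run has at most $2\nu$ moves. Hence

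$$\sum_a\pi_aV_b^+(a)\le V_b,\qquad\sum_{\text{positions}}\Pr(\text{visit})\,V_b\le2\nu\langle b,J\rangle.\tag{2}$$

We next prove by backward induction that

$$g_a>0,\qquad V_w^+(a)\le g_a,\qquad V_w\le\psi(g).\tag{3}$$

On rung $\nu$, we have $v_{t+1}(\cdot,\nu)\le(N-t-1)M$. Admissibility gives $g_a\ge M/2$, so $\psi\ge M/8$. It also bounds every future $w$-return by $M/8$. This proves (3) on rung $\nu$.

For $j<\nu$, write $g'$ and $\psi'=\psi(g')$ for the quantities at $(t,s,j+1)$. Put

$$\tau_a=Q_t(s,a,j+1)-Q_t(s,a,j).$$

This is $\gamma^t\langle w,r(s,a)\rangle$ plus the expected value of $\psi$ at $(t+1,s',j)$, taken as 0 at time $N$. By induction, $\tau_a\ge V_w(a)$ and $\psi'\ge V_w(\uparrow)$. The recursion and $g'_a\ge2\psi'$ give

$$g_a=g'_a-\psi'+\tau_a\ge\psi'+\tau_a,$$

which proves the first two claims. Concavity gives $\psi'\le\psi+\sum_a\pi_a(\psi'-\tau_a)$. Thus $\psi\ge\pi_\uparrow\psi'+\sum_a\pi_a\tau_a\ge V_w$, proving (3).

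**Derivatives.** The recursion gives $\dot v_t(s,j)=\pi_\uparrow\dot v_t(s,j+1)+\sum_a\pi_a\dot Q_t(s,a,j)$. Unrolling it yields $\nabla_c\Phi=J$ and $\nabla_w\Phi=E$. Along a segment of size $e$, it also yields

$$|\dot g_a|\le V_e^+(a),\qquad\ddot\Phi=\sum_{\text{positions}}\Pr(\text{visit})\,\big(-\psi''[\dot g,\dot g]\big).\tag{4}$$

In particular, $\Phi$ is convex.

**Part (i).** Since $\psi\le g_a$, we have $v_t(s,0)\ge Q_t(s,a,0)$ for all $a$. This gives the lower bound.

The identity $\psi=\sum_a\pi_ag_a$ gives $v_t(s,j)=\pi_\uparrow v_t(s,j+1)+\sum_a\pi_aQ_t(s,a,j)$. Therefore

$$\Phi\le\langle c,J\rangle+\langle w,E\rangle+NM\Pr(\text{reach rung }\nu+1).$$

Each move is an action with probability at least $\frac14$, so $(8/7)^{\#\text{moves}}\,2^{-\#\text{actions}}$ is a supermartingale. The last probability is thus at most $2^N(7/8)^\nu=1/(NM)$.

**Part (ii).** Parametrize a short step by $\theta\in[0,1]$. Then $w(\theta)\ge w/2$, so $e\le2w(\theta)/B$. By (3) and (4), $|\dot g_a|\le2g_a/B$.

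By (1), $|\dot\pi_a|/\pi_a\le4(L+1)/B=1/(4\nu)$. The same bound holds for climbs, because $\sum_a\pi_a\le\pi_\uparrow$. The probability of any initial part of a run therefore varies by a factor of at most $e^{1/2}<2$ along the step. So does each $J_k$.

**Part (iii).** By Cauchy–Schwarz and (3),

$$\dot g_a^2\le V^+_{w(\theta)}(a)\,V^+_{e^2/w(\theta)}(a)\le g_aV^+_{e^2/w(\theta)}(a).$$

Combining (1), (2), (4) and part (ii),

$$\ddot\Phi\le2\nu(L+1)\langle e^2/w(\theta),J(\theta)\rangle\le B\langle e^2/w,J\rangle.$$

Taylor's formula proves (iii).

**Part (iv).** Consider one short step, and let $o$ range over moves. Since $b\le w(\theta)$, (1)–(4) give at every position

$$\sum_o|\dot\pi_o|V_b(o)\le\sum_a|\dot\pi_a|g_a\le2(L+1)\sum_a\pi_a|\dot g_a|\le2(L+1)V_e.$$

Summing with the visit probabilities gives at most $(B/4)\langle e,J(\theta)\rangle$. Integrating over $\theta$ and applying the factor 2 from part (ii) twice, we obtain

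$$\sum_{\text{positions}}\Pr(\text{visit})\sum_o\pi_oV_b(o)\,|\Delta\ln\pi_o|\le B\langle e,J\rangle.\tag{5}$$

The coefficients on the left may be evaluated at either end of the step.

Now fix an initial part of a run that ends with an action. Let $x^i$ be its probability under $\pi^i$, and $\tilde x^i$ its probability under $\min(\pi^0,\dots,\pi^i)$. Including $\pi^{i+1}$ in the minimum multiplies each move probability by at least $\exp(-|\ln\pi_o^{i+1}-\ln\pi_o^i|)$. Hence

$$\tilde x^i-\tilde x^{i+1}\le x^i\sum_{\text{its moves }o}|\ln\pi_o^{i+1}-\ln\pi_o^i|.$$

Multiply by $\gamma^t\langle b,r\rangle$ for the final action, and sum over all such initial parts. The right side becomes the left side of (5). Summing over $i$ bounds $\langle b,J^0-\tilde J\rangle$. Taking the minima in reverse order bounds $\langle b,J^D-\tilde J\rangle$. ∎

## C Proof of Theorem 5.1

**Invariants.** Let $u=\lambda/w$. We claim that $u\in[\frac12,2]$ in every coordinate. While this holds, $|\zeta|\le3$, and always $|\xi|\le11$. An iteration multiplies $u$ by

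$$e^{-\eta\sigma\xi}/(1-\eta\zeta/\chi),$$

which lies in $[0.9,1.1]$ for small $\chi$. If $u\ge1.8$, then $\zeta\le-1$ and the factor is at most 1. If $u\le0.7$, then $\zeta\ge\frac12$ and the factor is at least 1. This proves the claim.

It follows that $m\le\lambda$. Also, $\sigma c$ equals $\nu\lambda/\chi^2$ plus the sum of the past vectors $m$, so $\sigma c\ge0$.

Until failure, all ladder parameters are bounded by a fixed polynomial in $K,H,R,\nu,1/\varepsilon$, and hence by $(C_02^N)^{O(1)}$. Since $M\ge2^{(C_0/6-2)N}$, they are admissible for large $C_0$.

**The output.** Suppose the algorithm does not fail. Since $(1+1/(3\nu B))^D>\Lambda$, no penalty is raised $D$ times in one iteration. Hence $\tilde J_k\le12$, and $\xi_k=\tilde J_k-1$, for every cost. For a reward, $\xi_k\le\tilde J_k-1$.

The final value of $\lambda_k$ is $\exp(-\eta\sigma_k\sum\xi_k)\le\Lambda$. So the average of $-\sigma_k\xi_k$ over the iterations is at most $\varepsilon$. The average of $\tilde J_k$ is therefore at most $1+\varepsilon$ for a cost and at least $1-\varepsilon$ for a reward. Undoing the initial scaling leaves at least $1-2\varepsilon$ for a reward.

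The average frequency $d$ satisfies $\sum_ad(s,a)\le\mu_0(s)+\gamma\sum_{s',a'}P(s|s',a')d(s',a')$, so the output is a stopping policy. Its balance equations have a unique solution, and $d$ solves them. It therefore has these average returns.

Finally, $U=O(H^2L^4/\varepsilon)$ and $D=O(H^2L^4)$, and one ladder computation takes $O(N\nu)=O(H^2L^2)$ sweeps. All operations are symmetric.

**The potential.** It remains to exclude failure when a feasible policy exists. Truncation at time $N$ loses at most $\gamma^NHR\le\varepsilon$. After the initial scaling, the $N$-step return $J^*$ of that policy therefore meets all targets. Define

$$\Gamma=\Phi(c-2\nu\rho,\ w+\rho)-\sum_kc_k+3\nu\sum_k\rho_k+12\nu\sum_k\Big(\frac{\lambda_k^2}{w_k}+w_k\Big).$$

By Theorem 4.1(i) and $\sigma c\ge0$, the first term is at least $\sum_k(c_k-2\nu\rho_k)$. Thus, at all times,

$$\Gamma\ge\sum_k(\lambda_k+\rho_k).\tag{6}$$

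**Step (b).** A penalty update is a short step of size $e^i=3\nu\Delta\rho$. By $E\le\nu J$ and Theorem 4.1(ii), it lowers $\Phi$ by at least $\frac\nu2\langle\Delta\rho,J^i\rangle$.

Only coordinates with $J_k^i>12$ change, so $3\nu\sum_k\rho_k$ rises by at most half that amount. With $G=\sum_i\langle e^i,J^i\rangle$, step (b) therefore lowers $\Gamma$ by at least $G/12$. Theorem 4.1(iv) gives

$$\langle w,J^0-\tilde J\rangle+\langle w,J^D-\tilde J\rangle\le2BG.\tag{7}$$

**Steps (a) and (d).** Fix a coordinate and drop its index. In this part, constants in $O(\cdot)$ do not depend on $\chi$. Put $\bar w=w/B$. For small $\chi$,

$$m\le96\chi^3\bar w,\qquad\xi\Delta c\le-\tfrac\chi4\bar w\xi^2,\qquad|\Delta c|\le4\chi\bar w|\xi|,\qquad\nu\Delta w=-\chi^2\bar w\zeta.$$

In particular, step (d) is short, with size $e\le\bar w(4\chi|\xi|+\chi^2|\zeta|)$.

Use convexity for step (a), Theorem 4.1(iii) for step (d), and Taylor's formula for the last term of $\Gamma$. The contribution of this coordinate to the change of $\Gamma$ is at most

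$$\begin{aligned}
&\sigma m(J^0-1)+\Delta c\,(J^D-1)+\Delta w\,E^D+BJ^De^2/w\\
&\qquad-\sigma m\xi+12\nu(1-u^2)\Delta w+O\big(\chi^4\bar w(\xi^2+\zeta^2)\big).
\end{aligned}$$

First replace $J^0$ and $J^D$ by $x=1+\xi\le12$, and $E^D$ by $\bar E=\min(E^D,12\nu)$. The two terms containing $m$ cancel, and $\bar E+12\nu(1-u^2)=12\nu\zeta$. The expression becomes at most

$$\bar w\Big[-\tfrac\chi4\xi^2-12\chi^2\zeta^2+O(\chi^2\xi^2+\chi^4\zeta^2)\Big]\le0.$$

We have $x\le\tilde J\le\min(J^0,J^D)$ and $0\le E^D-\bar E\le\nu(J^D-x)$. The replacements therefore caused an error of at most

$$m(J^0-x)+\big(\Delta c+O(\chi^2\bar w)\big)(J^D-x).$$

Split each difference $J-x$ as $(J-\tilde J)+(\tilde J-x)$.

- If $\tilde J>x$, then $\xi=11$ and $\Delta c\le-2\chi\bar w$. The total coefficient of $\tilde J-x$ is then negative.
- The coefficients of $J^0-\tilde J$ and $J^D-\tilde J$ are $O(\chi w/B)$. By (7), these terms sum over all coordinates to $O(\chi)G\le G/12$.

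Step (b) pays for this amount, so $\Gamma$ does not increase over a complete iteration.

**No failure.** By Theorem 4.1(i), the initial potential is $\Gamma_0=O(KHR\nu/\chi^2)$. Within an iteration, step (a) raises $\Gamma$ by at most $2HR\sum_k\lambda_k\le2HR\Gamma_0$, and each update in step (b) does not raise it. Hence $\Gamma\le3HR\Gamma_0\le\Lambda$ at all times, for large $C_1$. By (6), no coordinate of $\lambda$ or $\rho$ exceeds $\Lambda$. ∎
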